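# Free Random Projection Obeys the Marchenko–Pastur and Bai–Yin Laws at Every Word Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Free random projection (FRP) obtains $n^\ell$ projections from $n$ Haar orthogonal matrices by multiplying them along all words of length $\ell$. We ask how much diversity this reuse costs when the number of words is comparable to the dimension of the space containing the projections. At the level of the spectrum, it costs nothing. The Gram matrix of the projections follows the Marchenko–Pastur law and has no outliers at either edge, uniformly in $n\ge2$ and $\ell\ge1$. In particular, the words in just two random $d\times d$ matrices are as well conditioned as independent matrices, up to and beyond the threshold of $d^2$ words. The word length reappears in the fluctuations: we compute the variance of the second spectral moment and find that it grows between linearly and cubically in $\ell$. The results also give the exact profile with which powers of a random quantum expander approach the depolarizing channel in the completely positive order.

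## 1 Introduction

Random projections let a single reinforcement-learning agent train on many transformed copies of an environment. Hayase, Collins and Inoue (2025) proposed replacing independent projections by words in a few base matrices, so that different projections share factors. They studied a kernel between observations, averaged over words. For fixed $n$ and $\ell$ they found its limiting effective dimension, which decreases with $\ell$ when the number of words is held constant.

There is a dual kernel, obtained by averaging over observations and keeping the words. It measures how similar the transformed environments are to one another. For fixed $n$ and $\ell$ it tends to the identity, but that limit does not describe how FRP is used. The experiments of Hayase et al. take 256 words, sometimes in two generators, acting on low-dimensional observations embedded in $\mathbb R^{128}$. The number of words is then of the same order as the number of entries of a projection.

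We determine the spectrum of the dual kernel in this proportional regime. Our contributions are the following.

1. We prove the Marchenko–Pastur law and both Bai–Yin edges, with a polynomial error bound at the edges that is uniform in the number of generators and the word length (Theorem 4.1).
2. We deduce that the effective dimension of this kernel is asymptotically independent of $\ell$, and we obtain a sharp mixing profile for random quantum expanders (Corollary 4.2).
3. We show that the hierarchy of words is visible at second order, through an explicit variance formula (Theorem 4.3).

Together these show that **sharing factors changes the fluctuations of the projection family but not its limiting spectrum**.

### 1.1 Related Work

**Words in Haar Matrices.** Asymptotic freeness (Voiculescu, 1991; Collins and Śniady, 2006) and its strong forms (Collins and Male, 2014; Bordenave and Collins, 2024) describe polynomials in the base matrices. In the free limit our kernel is the identity. Its spectrum is instead created by the fluctuations of polynomially many traces. Such fluctuations have been studied for fixed words by Mingo and Popa (2013), through surfaces by Magee and Puder (2019), and for words of growing length by Davis (2026). To our knowledge, the spectrum of the matrix that they form has not been determined.

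**Spanning and Mixing.** Klep and Špenko (2016) proved that words of length $2\lceil\log_n d\rceil$ in generic matrices span the matrix algebra. Jia and Capel (2023) discuss the consequences for matrix product states. Rank statements of this kind give no control of singular values. Expander estimates (Hastings, 2007; Pisier, 2014) give a well-conditioned spanning family only from length about $4\log_n d$; see Section 4.

For random translation-invariant matrix product states, González-Guillén, Junge and Nechita (2018) treat blocks of fixed length, and Lancien and Pérez-García (2022) obtain conditioning when the physical dimension is a large power of $d$. Lóio et al. (2024) find the scale $2\log_n d$ in an annealed second-moment computation with independent sites. We reach this scale with sharp constants and with the same two matrices at every site.

**Methods.** Centering tensor squares inside Weingarten integrals is an idea of Bordenave and Collins (2024), and the series for the Weingarten function used here goes back to Collins and Śniady (2006). Non-backtracking paths and Ihara–Bass identities were used to locate spectral edges by Feldheim and Sodin (2010), Benaych-Georges, Bordenave and Knowles (2020), and Dumitriu and Zhu (2022). We adapt them by forbidding steps between words that share a long prefix or suffix, and we control the forbidden steps by induction on the word length.

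## 2 Preliminaries

### 2.1 Free Random Projection

Let $U_1,\dots,U_n$ be independent Haar matrices in $\mathrm O(d)$, with $n\ge2$. Put
$$\Lambda=[n]^\ell,\qquad N=n^\ell,\qquad \lambda(w)=U_{w_1}\cdots U_{w_\ell}\quad(w\in\Lambda).$$
Up to scaling, the FRP from observation dimension $q$ to input dimension $p$ is the upper-left $p\times q$ corner $M_w$ of $\lambda(w)$. Taking $\ell=1$ gives $N$ independent projections, the standard random projection (RP).

### 2.2 The Marchenko–Pastur Law

For $c>0$, let $\mathrm{MP}_c$ be the probability measure whose Cauchy transform $g$ satisfies
$$z=\frac1{g(z)}+\frac1{1-c\,g(z)}.\tag{2.1}$$
It has a positive density on the interior of $[(1-\sqrt c)^2,(1+\sqrt c)^2]$ and an atom of mass $(1-1/c)_+$ at zero. It is the limiting spectrum of the Gram matrix of $N$ independent normalized Gaussian vectors in $\mathbb R^D$ when $N/D\to c$ (Marchenko and Pastur, 1967). In that model the extreme nonzero eigenvalues converge to the endpoints of the interval (Bai and Yin, 1993).

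### 2.3 Challenges in the Proportional Regime

Take $n=2$, $p=q=d$ and $N\asymp d^2$. The family $(M_w)$ has order $d^4$ entries but only $d(d-1)$ degrees of freedom. Its inner products also satisfy many exact identities, because common prefixes and suffixes cancel inside a trace. Results for independent columns therefore do not apply. Our question is **whether such a dependent family can be as well conditioned as an independent one**.

## 3 The Word Kernel

**Definition 3.1.** Put $D=pq$ and $c=N/D$. Let $Y$ be the $D\times N$ matrix with columns $y_w=\sqrt{d/D}\,\operatorname{vec}(M_w)$. The *word kernel* is
$$G=Y^{\mathsf T}Y,\qquad G_{vw}=\frac dD\operatorname{Tr}(M_v^{\mathsf T}M_w).$$

Equivalently, $G_{vw}=(d/p)\,\mathbb E_\xi\langle M_v\xi,M_w\xi\rangle$ for an observation $\xi$ uniform on the unit sphere of $\mathbb R^q$.

For $q=1$, $G$ is the kernel of the $N$ augmented copies of one observation. For $p=q=d$, it is the matrix of normalized trace inner products of the words. In that case $G/N$ is also the density matrix of $\ell$ consecutive sites of the matrix product state with tensors $U_i/\sqrt n$.

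## 4 Kernel Analysis at Every Word Length

All of $n,\ell,p,q$ may depend on $d$. The proofs of both theorems are in Appendix B.

**Theorem 4.1.** *For each $\delta\in(0,1]$ there are $\eta>0$ and $d_0$ with the following properties. Suppose that $d\ge d_0$, $\max(p,q)\ge d^\delta$ and $c\le1/\delta$.*

*(a) With probability at least $1-\exp(-d^\eta)$, all $\min(N,D)$ singular values of $Y$ lie in*
$$\big[\,|1-\sqrt c|-d^{-\eta},\ 1+\sqrt c+d^{-\eta}\,\big].$$

*(b) If $d\to\infty$ and $c\to c_*>0$, the empirical spectral distribution of $G$ converges weakly in probability to $\mathrm{MP}_{c_*}$.*

By (b), neither endpoint in (a) can be improved asymptotically. To state two consequences, define maps on $M_d(\mathbb C)$ by
$$\Phi(X)=\frac1n\sum_iU_iXU_i^{\mathsf T},\qquad \Omega(X)=\frac{\operatorname{Tr}X}{d}I.$$
Let $\varepsilon_\ell$ be the least $\varepsilon$ for which both $\Phi^\ell-(1-\varepsilon)\Omega$ and $(1+\varepsilon)\Omega-\Phi^\ell$ are completely positive.

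**Corollary 4.2.** *In the setting of Theorem 4.1(b), the following limits hold in probability.*

*(i) For every $\gamma>0$,*
$$\frac1N\operatorname{Tr}\big[G(G+\gamma I)^{-1}\big]\to\frac{1+c_*+\gamma-\sqrt{(1+c_*+\gamma)^2-4c_*}}{2c_*}.$$

*(ii) If $n^\ell/d^2\to c_*$, then $\varepsilon_\ell\to2c_*^{-1/2}+c_*^{-1}$.*

*Proof.* For (i), the limit is $1+\gamma g(-\gamma)$, which is found from (2.1). For (ii), take $p=q=d$. The Choi matrices of $\Phi^\ell$ and $\Omega$ are $(d/N)YY^{\mathsf T}$ and $I/d$. Hence $\varepsilon_\ell=\|c^{-1}YY^{\mathsf T}-I\|$, and Theorem 4.1 gives the limit. ∎

For fixed $n$, a prescribed relative error is thus reached after $2\log_nd+O(1)$ steps. The usual route through the spectral gap uses $\varepsilon_\ell\le d^2\|\Phi^\ell-\Omega\|_{2\to2}$. Even with decay at the rate $n^{-\ell/2}$, it requires $4\log_nd$ steps.

The limits above do not distinguish FRP from RP. The next theorem does.

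**Theorem 4.3.** *Let $p=d$, $\theta=q/d$ and $c\le1/\delta$. Uniformly in $n,\ell,q$,*
$$\mathbb E\operatorname{Tr}G^2=N+\frac{N(N-1)}D+O(d^{-1/7}),$$
$$\operatorname{Var}\operatorname{Tr}G^2=4c^2\Big(1-\frac1n\Big)\Big[(1-\theta^2)\ell+\theta^2\Big(\ell^2+\Big(1-\frac1n\Big)\sum_{h=1}^{\ell-1}h^2\Big)\Big]+O(d^{-1/7}).$$

The mean agrees with that of RP. For large $n$, the variance exceeds that of RP by the factor $\ell$ when $q=1$, and by the factor $1^2+\dots+\ell^2$ when $q=d$.

## 5 Discussion

Averaging over words and averaging over observations give different pictures of FRP. Longer words lower the effective dimension of the kernel studied by Hayase et al. (2025). They leave the limiting effective dimension and conditioning of the word kernel unchanged. In this precise sense, the inductive bias of FRP does not come from having fewer effectively distinct projections.

The results are asymptotic, the exponent $\eta$ is small, and we make no claim about learning performance. We do not treat permutation matrices or the fluctuations of the extreme eigenvalues. It would be interesting to know whether the latter, like the variance in Theorem 4.3, retain information about the word length.

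# Supplementary Materials

## A Notations

Transposing the base matrices and reversing the words exchanges $p$ and $q$. We therefore assume $p\ge d^\delta$. Throughout, $d$ is large and $C$ denotes constants depending only on $\delta$. Note that $N\le d^3$ and $\ell\le3\log_2d$.

Set $\epsilon=\delta/200$ and $j_0=\lceil d^\nu\rceil$. Here $\nu=\nu(\delta)>0$ is so small that
$$(2k\ell)^C\le d^{\epsilon/8}\qquad(k\le2j_0)\tag{A.1}$$
for each of the finitely many constants $C$ in the counts below. Those constants do not depend on $\nu$.

We write $\circ$ for the entrywise product, $J$ for the all-ones matrix and $\rho$ for the spectral radius. The matrices $P,Q\in M_d(\mathbb R)$ project onto the first $p$ and the first $q$ coordinates. Put
$$A_w=y_wy_w^{\mathsf T}-I_D/D.$$

A *cylinder* $W\subset\Lambda$ consists of all words with a prescribed prefix, a prescribed suffix and $L$ variable letters between them. The prefix and suffix may be empty. Let $G_W$ be the corresponding principal submatrix of $G$, and put $c_W=|W|/D$.

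Given $1\le m\le L$, two words of $W$ are *near* if their first $m$ variable letters agree or their last $m$ variable letters agree. Otherwise they are *far*. Let $S$ be the indicator matrix of nearness, and define
$$F=J-S,\qquad B=(F_{vw}A_w)_{v,w\in W}.$$
The matrix $S$ is symmetric, with unit diagonal and constant row sum $\Delta\le2|W|n^{-m}$. By inclusion–exclusion, $S\circ G_W$ is a sum of two block-diagonal matrices minus a third. Hence
$$\|S\circ G_W-I\|\le3\max_{W'}\|G_{W'}-I\|,\tag{A.2}$$
where $W'\subset W$ ranges over cylinders with at most $L-m$ variable letters.

## B Theoretical Details on the Kernel

Section B.1 reduces the edges of $G$ to the spectral radius of $B$. Sections B.2 and B.3 expand the moments of $B$ into diagrams. A coarse count in Section B.4 controls the near pairs, and a sharp count in Section B.5 controls $\rho(B)$.

### B.1 An Ihara–Bass Identity

**Lemma B.1.** *Let $0<\zeta\le1$ and $\xi=\|S\circ G_W-I\|+\sqrt{c_W}\,\Delta/|W|$. Suppose that $\rho(B)<\sqrt{c_W}+\zeta$ and that $\xi$ is below a sufficiently small constant depending on $\delta$. Then the $\min(|W|,D)$ largest eigenvalues of $G_W$ lie within $\zeta+C\xi$ of $[(1-\sqrt{c_W})^2,(1+\sqrt{c_W})^2]$.*

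*Proof.* Drop the subscript $W$ and put $x=\Delta/D$. For $|t|x\le1/2$ define
$$S_t=S(I-tS/D)^{-1},\qquad R_t=I+t\,S_t\circ G,\qquad \kappa_t=(1+t(c-x))(1-tx).$$
Checking on the constant vector and on its orthogonal complement gives, when $\kappa_t\ne0$,
$$F(I+tF/D)^{-1}=J/\kappa_t-S_t,\qquad \det(I+tF/D)=\kappa_t\,\frac{\det(I-tS/D)}{(1-tx)^2}.\tag{B.1}$$
Let $\mathbf Ye_w=e_w\otimes y_w$. Then $B=(F\otimes I)(\mathbf Y\mathbf Y^{\mathsf T}-I/D)$, and $\mathbf Y^{\mathsf T}(K\otimes I)\mathbf Y=K\circ G$ for every $K$. Sylvester's determinant identity therefore yields
$$\det(I-tB)=\det(I+tF/D)^D\det(R_t-tG/\kappa_t).\tag{B.2}$$

For $h\ge1$ we have $S^{h+1}\circ G=V^{\mathsf T}(S^{h-1}\otimes G)V$, where $Ve_w=Se_w\otimes e_w$ and $\|V\|^2=\Delta$. Thus $\|S^{h+1}\circ G\|\le\Delta^h\|G\|$. Expanding $S_t$ gives
$$\|R_t-(1+t)I\|\le|t|\big(\|S\circ G-I\|+2|t|x\|G\|\big).\tag{B.3}$$

Put $u=\sqrt c+\zeta$. For $|t|\le1/u$, we have $|t|x\le\xi$ and $\det(I-tB)\ne0$. Also $u+c/u\le2\sqrt c+\zeta$.

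*Upper edge.* On $[0,1/u]$ we have $\kappa_t>0$. By (B.2), the symmetric matrix $\kappa_tR_t-tG$ is nonsingular there. It equals $I$ at zero, so it stays positive definite. At $t=1/u$, (B.3) gives
$$\|G\|\le(1+c/u)(1+u+\xi+2\xi\|G\|).$$
Hence $\|G\|\le(1+u)(1+c/u)+C\xi$, which is the upper bound. The right side of (B.3) is now at most $C_1|t|\xi$ for a constant $C_1$.

*Lower edge for $c\le1$.* Here $\kappa_t>0$ on $[-1/u,0]$ as well. Positive definiteness at $t=-1/u$ gives
$$G\succeq\big((1-u)(1-c/u)-C\xi\big)I.$$

*Lower edge for $c>1$.* If $u\le1+C_1\xi$, the claimed lower bound is trivial. Otherwise $R_t\succ0$ on $[-1/u,0]$. By (B.1) and (B.2), $\det(I-tB)$ is a nonvanishing multiple of
$$\det\big(\kappa_tI_D-tYR_t^{-1}Y^{\mathsf T}\big).$$
This remains true by continuity at a zero of $\kappa_t$. The displayed matrix therefore stays positive definite. At $t=-1/u$ we obtain
$$YY^{\mathsf T}\succeq(u-1-C_1\xi)\,Y(uR_t)^{-1}Y^{\mathsf T}\succeq\big((u-1)(c/u-1)-C\xi\big)I.$$
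In both cases the main term is $1+c-u-c/u\ge(1-\sqrt c)^2-\zeta$. ∎

### B.2 Centered Haar Integrals

Consider $2M$ *slots*, each holding an entry of one of the matrices $U_a$. Call $a$ the letter of the slot. For pairings $\pi,\pi'$ of the slots, let $r(\pi,\pi')$ be $M$ minus the number of cycles in $\pi\cup\pi'$. This is the number of switches of two pairs needed to pass from $\pi$ to $\pi'$. At most $4r(\pi,\pi')$ slots have different partners in $\pi$ and $\pi'$.

A *chain* is a sequence $(\pi_0,\dots,\pi_\tau)$ of pairings, with $\tau\ge0$, in which consecutive terms differ. Its length is $r=\sum_hr(\pi_{h-1},\pi_h)$. At most $(2M^2)^r$ chains of length $r$ start from a given pairing.

Declare some disjoint pairs of slots with equal letters to be *brackets*. In a bracket, replace the product $U_{xz}U_{x'z'}$ by $U_{xz}U_{x'z'}-\delta_{xx'}\delta_{zz'}/d$.

**Lemma B.2.** *If $2M^2<d$, the expected product is the absolutely convergent sum*
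$$\sum_{(\pi_0,\dots,\pi_\tau)}(-1)^\tau d^{-M-r}\,\delta_{\pi_0}(\text{row indices})\,\delta_{\pi_\tau}(\text{column indices}).$$
*The sum runs over chains that pair only equal letters and in which no bracket is a pair of every $\pi_h$. Here $\delta_\pi$ indicates that indices paired by $\pi$ agree.*

*Proof.* Without brackets, the orthogonal Weingarten formula (Collins and Śniady, 2006), applied to each $U_a$, expresses the expectation as
$$\sum_{\pi,\pi'}\delta_\pi(\text{rows})\,\delta_{\pi'}(\text{columns})\,\mathcal G^{-1}(\pi,\pi').$$
Here $\mathcal G(\pi,\pi')=d^{M-r(\pi,\pi')}$ is indexed by the pairings of equal letters. Expanding $\mathcal G^{-1}$ in a Neumann series about $d^MI$ gives the sum over all chains.

Replacing a set $T$ of brackets by their constants $\delta_{xx'}\delta_{zz'}/d$ gives exactly the sum over chains in which each member of $T$ is a pair throughout. Inclusion–exclusion over $T$ completes the proof. ∎

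### B.3 Diagrams

**Patterns and Types.** A *pattern* is a permutation $i\mapsto i^+$ of $[k]$, with inverse $i\mapsto i^-$ and with $k\le2j_0$. We call $i$ a *vertex*, and call the step from $i$ to $i^+$ *link* $i$. A number $\phi\le2$ of links are declared *open*. For $\mathbf w=(w_1,\dots,w_k)\in\Lambda^k$ put
$$\mathcal T(\mathbf w)=\prod_{\text{cycles}}\operatorname{Tr}(A_{w_i}A_{w_{i^+}}\cdots).$$

Let $\Pi_{xx',zz'}=\delta_{xx'}\delta_{zz'}/d$. The entries of $A_w$ are entries of $(d/D)(\lambda(w)^{\otimes2}-\Pi)$. Thus $\mathcal T(\mathbf w)$ is $(d/D)^k$ times a contraction of the tensors $\lambda(w_i)^{\otimes2}-\Pi$. Link $i$ joins one tensor factor of vertex $i$ to one of vertex $i^+$. It contracts their row indices through $P$ and their column indices through $Q$.

On each link that is not open, split $P$ into the scalar summand $(p/d)I$ and the centered summand $P-(p/d)I$. Split $Q$ likewise. The *type* $(X_i,Z_i)$ of the link records the chosen summands. An open link has type $(P,Q)$. If $i^+=i$, we keep only the doubly centered type, since orthogonality makes the others vanish.

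Let $\alpha_i$ be the length of the longest common prefix of $w_i,w_{i^+}$ if $X_i$ is the scalar summand, and let $\alpha_i=0$ otherwise. Define $\beta_i$ in the same way using suffixes and $Z_i$. The *core* of link $i$ is
$$C_i=\{\alpha_i+1,\dots,\ell-\beta_i\}.$$
Call $\mathbf w$ *admissible* if $I_i=C_{i^-}\cap C_i$ is nonempty for every vertex and every choice of types.

Since $\Pi$ is a projection fixed on both sides by every $U^{\otimes2}$, an admissible tuple satisfies
$$\lambda(w_i)^{\otimes2}-\Pi=\prod_{t=1}^{\ell}\big(U_{w_{i,t}}^{\otimes2}-\mathbf 1_{t\in I_i}\Pi\big).$$
We may now cancel, in each link, the letters outside its core, because none of them is affected by a $\Pi$.

Link $i$ is left with two *strands* of slots indexed by $C_i$, one belonging to vertex $i$ and one to vertex $i^+$. A *position* $(i,t)$, meaning the $t$-th letter of $w_i$, owns at most two slots. It owns two precisely when $t\in I_i$, and these form a bracket. There are $2M$ slots, where $M=\sum_i|C_i|\le k\ell$.

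**Faces and Weights.** Each slot has a row end and a column end. Within a link these ends are joined by three kinds of *corners*:

- An *ordinary* corner joins the column end of a slot to the row end of the next slot on its strand. It carries $I$.
- The *top* corner joins the row ends of the two first slots. It carries $X_i$.
- The *bottom* corner joins the column ends of the two last slots. It carries $Z_i$.

A *diagram* consists of types, cores and a chain in which no bracket is a pair throughout. A tuple *fits* the diagram if it produces those cores and the chain pairs only equal letters.

Joining row ends by $\pi_0$ and column ends by $\pi_\tau$ organizes the corners into cycles, called *faces*. Suppose a face $f$ has $a$ top, $b$ bottom and $o$ ordinary corners. Let $\operatorname{Tr}_f$ be the trace of the product of their matrices, which are all diagonal, and set
$$\omega(f)=p^{-a/2}q^{-b/2}d^{-o/2}\operatorname{Tr}_f.$$
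In total there are $k$ top, $k$ bottom and $2M-2k$ ordinary corners. Lemma B.2 therefore gives, for admissible $\mathbf w$,
$$\mathbb E\mathcal T(\mathbf w)=\sum_{\text{diagrams fitted by }\mathbf w}\mathrm{wt},\qquad \mathrm{wt}=(-1)^\tau D^{-k/2}d^{-r}\prod_f\omega(f).\tag{B.4}$$
From now on we discard diagrams of weight zero and diagrams fitted by no admissible tuple.

A face is *flat* if it consists of two ordinary corners or of two top corners. It is *rough* if it is not flat and contains an ordinary or top corner. Let $s$ count the ordinary and top corners in rough faces. The *defect* of the diagram is $e=r+s$.

A slot is *tight* if its partner is the same throughout the chain. At most $4r$ slots are not tight. We use the following propagation rule: **if two tight slots are separated by a corner in a flat face, the partner of either determines the partner of the other.** Indeed, the two partners are separated by the other corner of that face.

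A link is *clean* if it is not open, all its slots are tight, and all its ordinary and top corners lie in flat faces. Two clean links whose top corners share a face form an *annulus*.

By propagation, an annulus matches the strands of its two links slot by slot, with a single shift of positions. The cores have equal length, and the bottom corners form a face of size two. The top face has weight $p/d$ for two scalar summands, $1-p/d$ for two centered summands, and zero for mixed summands. The bottom face has the same weights with $q$ in place of $p$. Let $\omega_{\mathrm{ann}}$ be the product of these two weights. Then
$$\omega_{\mathrm{ann}}\ge0,\qquad \sum_{\text{types of the two links}}\omega_{\mathrm{ann}}=1.\tag{B.5}$$
Links belonging to no annulus are called *loose*.

**Lemma B.3.** *A diagram of defect $e$ satisfies*
$$|\mathrm{wt}|\le d^{2\phi}D^{-k/2}p^{-e/6}\prod_{\text{annuli}}\omega_{\mathrm{ann}}$$
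*and has at most $8e+4$ loose links. Given the loose links and their cores, there are at most $(2k\ell)^{C(e+1)}$ possibilities for the chain on their slots.*

*Proof.* Only ordinary corners switch between row and column ends. Hence $o$ is even in every face, and a face with $o=0$ has only top corners or only bottom corners.

A face with a single corner must belong to an open link. Otherwise its matrix is centered and has trace zero, or it is scalar and the two adjacent letters differ. There are at most $2\phi$ such faces, each with $|\omega|\le\sqrt d\le dp^{-1/6}$.

All corner matrices have norm at most one, and $\operatorname{Tr}X_i^2\le p$ and $\operatorname{Tr}Z_i^2\le q$. By Cauchy–Schwarz, $|\operatorname{Tr}_f|\le\sqrt{pd}$ if $a\ge1$, and $|\operatorname{Tr}_f|\le p$ if $a\ge2$. The analogous bounds hold for $b$ and $q$. Consequently every face with at least two corners has $|\omega|\le1$. If such a face is rough, one of the following cases applies:

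- If $a\ge2$, then $a+o\ge3$ and $|\omega|\le p^{1-(a+o)/2}$.
- If $a\le1$ and $a+b\ge1$, then $o\ge2$ and $|\omega|\le d^{(1-o)/2}$.
- If $a=b=0$, then $o\ge4$ and $|\omega|\le d^{1-o/2}$.

In each case $|\omega|\le p^{-(a+o)/6}$. This proves the weight bound.

At most $4r+s+2$ links are not clean. A clean loose link shares its top face with a link that is not clean. Hence there are at most $8e+4$ loose links.

Finally, specify the non-tight slots and the $s$ corners counted in the defect. Cut each loose link at its bottom corner, at the specified corners, and on both sides of each specified slot. This produces at most $C(e+1)$ pieces. By propagation, the $\pi_0$-partner of one slot in each piece determines $\pi_0$ on all loose links. Each specification has at most $2k\ell$ choices, and the rest of the chain has at most $(2M^2)^r$ choices. ∎

### B.4 Small Cylinders

**Lemma B.4.** *Fix a pattern, a cylinder $W$ and $e_0\in\{0,1\}$. Sum $|\mathrm{wt}|$ over admissible tuples in $W^k$ and over the diagrams of defect at least $e_0$ that they fit. The result is at most*
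$$d^{2\phi}(2k\ell)^{Ck}p^{-e_0/6}c_W^{k/2}.$$

*Proof.* A diagram forces the letter at every position to equal the letter at some other position. If $t\in I_i$, this holds because the bracket at $(i,t)$ is not a pair throughout the chain. If $t\notin I_i$, the letter was cancelled against a neighboring word.

Each resulting class of positions therefore either contains a prescribed letter or contains at least two variable positions. So at most $n^{kL/2}=|W|^{k/2}$ tuples fit a given diagram.

There are at most $(2k\ell)^{Ck}$ choices of types, cores and annuli with their strand matchings. Apply Lemma B.3 and sum the geometric series over $e\ge e_0$, using (A.1). ∎

Expanding a Frobenius norm gives
$$\mathbb E\rho(B)^{2j}\le\mathbb E\|B^j\|_F^2\le|W|\sum_{\mathbf w}|\mathbb E\mathcal T(\mathbf w)|.\tag{B.6}$$
Here the pattern is the single cycle $(w_1,\dots,w_j,w_j',\dots,w_1')$ with $k=2j$. The two links between primed and unprimed words are open, and words joined by any other link are far. The factor $|W|$ bounds the entry $(F^2)_{w_1w_1'}$, and we have dropped the constraint $w_j=w_j'$.

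If $2m\le L+1$, all these tuples are admissible, because every core contains the $m$-th variable position.

Call a cylinder *small* if $c_W\le d^{-\epsilon}/\delta$.

**Lemma B.5.** *With probability at least $1-e^{-j_0}$, every small cylinder satisfies $\|G_W-I\|\le d^{-\epsilon/8}$.*

*Proof.* For $L\ge1$ take $m=\lceil L/2\rceil$. By (B.6), Lemma B.4 and (A.1),
$$\mathbb E\rho(B)^{2j_0}\le d^7\big(d^{\epsilon/8}\sqrt{c_W}\big)^{2j_0}.$$
Markov's inequality gives $\rho(B)<d^{-\epsilon/4}$, except with probability $e^{-2j_0}$.

For $W=\{w\}$ we have $G_{ww}-1=\operatorname{Tr}A_w$. Apply Lemma B.4 to the pattern with $2j_0$ fixed points. It gives $|G_{ww}-1|\le d^{-\epsilon/4}$, with the same exceptional probability. There are at most $(\ell+1)^2N$ cylinders, so all these estimates hold together with probability at least $1-e^{-j_0}$.

On this event, let $a_L$ be the maximum of $\|G_W-I\|$ over small cylinders with at most $L$ variable letters. Then $a_0\le d^{-\epsilon/4}$. Lemma B.1 and (A.2) give
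$$a_L\le C\big(d^{-\epsilon/4}+a_{\lfloor L/2\rfloor}\big),$$
provided $a_{\lfloor L/2\rfloor}$ is small. The recursion has depth at most $1+\log_2\ell$. By induction the proviso holds at each stage, and $a_L\le(2\ell)^Cd^{-\epsilon/4}\le d^{-\epsilon/8}$. ∎

### B.5 The Sharp Count

Now assume $N\ge d^{\delta/2}$ and take $W=\Lambda$. Let $m$ be the least integer with $n^m\ge d^\epsilon$, and put $H=n^{m-1}<d^\epsilon$. Since $H^4<N$, more than $\ell/2$ of the positions in a word satisfy $m\le t\le\ell-m+1$. We call these *middle* positions. For the tuples in (B.6), they belong to every core.

**Lemma B.6.** *With these choices, $\mathbb E\rho(B)^{2j_0}\le d^8c^{j_0}$.*

*Proof.* We bound the sum in (B.6) with $k=2j_0$.

*Step 1: regular vertices.* Call a vertex $i$ *regular* if both incident links belong to annuli and both strands of $i$ are matched, with the same shift, to strands of one vertex $i^*\ne i$. Then $i^*$ is regular and $i^{**}=i$. In particular, slots of irregular vertices are paired only with slots of irregular vertices.

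Let $\iota$ be the number of irregular vertices. Call an irregular vertex a *branch vertex* if it is not incident to a loose link, and let $\iota'$ count these. The open links are loose, so Lemma B.3 gives
$$1\le\iota\le16e+8+\iota'.$$

*Step 2: skeletons.* Call a link *outer* if it has an irregular endpoint, and *inner* otherwise. An annulus consists of two outer links or of two inner links. The *skeleton* of a diagram records:

- the irregular vertices;
- the types and cores of the outer links;
- the outer annuli and their strand matchings;
- the chain on the loose links.

By Lemma B.3, there are at most $(2k\ell)^{C(e+\iota'+1)}$ skeletons with parameters $e,\iota'$.

The skeleton determines the matching and shift of every inner annulus. To see this, walk along the cycle starting from an irregular vertex. At a regular vertex $i$, the annulus of the incoming link identifies $i^*$ and the shift. The outgoing link must then be matched with the other link at $i^*$, with the same shift.

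Consequently, a skeleton, the inner types and a fitting tuple determine the diagram. We count fitting tuples with the skeleton and inner types fixed.

*Step 3: irregular words.* Join two positions of irregular vertices when some pairing in the chain pairs their slots. The resulting classes depend only on the skeleton. Each middle position is a bracket, so its class has at least two elements.

For a middle position $(i,t)$ of a branch vertex, the class has at least three elements. Its two slots are tightly paired with slots at positions $(i',t+\sigma)$ and $(i'',t+\sigma')$. Neither position is $(i,t)$, by the bracket condition. Suppose the two coincide. If $i'\ne i$, then $i$ is regular, a contradiction. If $i'=i$, the strands of $i$ are matched with each other. Then $\sigma'=-\sigma$, so $\sigma=0$, which was just excluded.

The number of classes is the sum, over positions, of the reciprocal class sizes. Each word has $2m-2$ positions outside the middle, so this sum is at most
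$$\iota(\ell/2+m-1)-\iota'\ell/12.$$
Hence the irregular words have at most $(N^{1/2}H)^\iota N^{-\iota'/12}$ choices.

*Step 4: regular words.* The regular vertices and inner links form disjoint paths. The involution $*$ is an automorphism of this graph that fixes no vertex and no link. Every automorphism of a path fixes a vertex or a link, so $*$ arranges the paths in pairs. Choose the words freely on one path of each pair. This gives $N^{(k-\iota)/2}$ choices.

These choices determine the remaining words. Consider an annulus whose links have end words $(v,v')$ and $(\tilde v,\tilde v')$, matched in that order. The words $v,v'$ and the type determine the first core. The known shift determines the second. The word $\tilde v'$ agrees with the shifted $v'$ on the second core and with $\tilde v$ outside it. Thus $v,v',\tilde v$ determine $\tilde v'$. Apply this first to the link entering a chosen path, where $v,\tilde v$ belong to irregular vertices, and then successively along the path.

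*Step 5: summation.* At most $N^{k/2}H^\iota N^{-\iota'/12}$ tuples fit, whatever the inner types are. By (B.5), summing the annulus weights over the inner types costs a factor of at most one. Lemma B.3 now gives
$$\sum_{\mathbf w}|\mathbb E\mathcal T(\mathbf w)|\le d^4c^{k/2}\sum_{e,\iota'\ge0}(2k\ell)^{C(e+\iota'+1)}H^{16e+8+\iota'}p^{-e/6}N^{-\iota'/12}.$$
We have $p\ge d^\delta$, $N\ge d^{\delta/2}$ and $H<d^{\delta/200}$. By (A.1), both geometric series have ratio tending to zero, and the right side is at most $d^5c^{k/2}$. Multiplying by $N\le d^3$ proves the lemma. ∎

### B.6 Proofs of the Theorems

*Proof of Theorem 4.1(a).* If $N<d^{\delta/2}$, then $\Lambda$ is a small cylinder and Lemma B.5 suffices. Otherwise use the matrices $S,B$ of Section B.5. Lemma B.6 and Markov's inequality give
$$\mathbb P\big(\rho(B)\ge\sqrt c\,(1+d^{-\nu/2})\big)\le\exp(-d^{\nu/2}).$$
Every cylinder on the right of (A.2) is small. On the event of Lemma B.5 we therefore have
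$$\|S\circ G-I\|\le3d^{-\epsilon/8},\qquad \Delta/N\le2d^{-\epsilon}.\tag{B.7}$$
Lemma B.1 places the relevant eigenvalues of $G$ within $Cd^{-\nu/2}$ of the Marchenko–Pastur interval. Taking square roots proves (a) with $\eta=\nu/5$. ∎

*Proof of Theorem 4.1(b).* Here $N\ge d^{\delta/2}$ eventually, and we keep the same $S,B$. We have $\operatorname{Tr}B=0$. For fixed $j\ge2$, apply Lemma B.4 to two cycles of length $j$ with no open links. It gives $\mathbb E(\operatorname{Tr}B^j)^2\le(4j\ell)^{Cj}c^j$. Thus $D^{-1}\operatorname{Tr}B^j\to0$ in probability.

From any subsequence, extract one along which these convergences hold almost surely for every $j$, and along which (a) and (B.7) eventually hold. Fix such an outcome. The spectra of $G$ are bounded, so it suffices to identify an arbitrary limit point $\mu$ of their empirical distributions.

On a sufficiently small complex disc, (B.1)–(B.3) show that $D^{-1}\log\det(I-tB)$ converges uniformly to
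$$\log(1+c_*t)-c_*t+c_*\int\log\Big(1+t-\frac{ty}{1+c_*t}\Big)\,\mu(dy).\tag{B.8}$$
Here we used $\operatorname{Tr}\log(I-tS/D)=-tc+O(N\Delta/D^2)$. The Taylor coefficients before taking the limit are $-\operatorname{Tr}B^j/(jD)$. Hence (B.8) vanishes identically.

For small $t>0$ put $z=(1+t)(1+c_*t)/t$. The argument of the logarithm inside the integral equals $t(z-y)/(1+c_*t)$. Differentiating (B.8) therefore gives
$$\int\frac{\mu(dy)}{z-y}=\frac t{1+c_*t}.$$
Eliminating $t$ yields (2.1) with parameter $c_*$. Hence $\mu=\mathrm{MP}_{c_*}$. ∎

*Proof of Theorem 4.3.* Since $p=d$, we have $G_{ww}=1$, and so
$$\Xi:=\sum_{v\ne w}\operatorname{Tr}(A_vA_w)=\operatorname{Tr}G^2-N-\frac{N(N-1)}D.$$
To compute $\mathbb E\Xi$ and $\mathbb E\Xi^2$, use patterns with one or two cycles of length two and no open links. The tuples are admissible, because both cores in a cycle contain every position at which its two words differ.

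By Lemma B.4, diagrams of positive defect contribute $O((2\ell)^Cd^{-1/6})=O(d^{-1/7})$. In a diagram of defect zero, the chain is a single pairing and every link belongs to an annulus.

The two links of one cycle cannot form an annulus. They would have the same type and core. Matching each word with itself would then pair its brackets, while matching the two words would force $v=w$. It follows that $\mathbb E\Xi=O(d^{-1/7})$.

For $\mathbb E\Xi^2$, there are two ways to match the links of the first cycle with those of the second. Consider the quadruples $(v,w,v',w')$ with $v\ne w$ and $v'\ne w'$, and define two subsets:

- $\mathcal E_0$ consists of those for which $\{v,w\}$ and $\{v',w'\}$ become equal after each pair loses its longest common prefix.
- $\mathcal E_1\supset\mathcal E_0$ consists of those for which they become equal after each pair loses both its longest common prefix and its longest common suffix.

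The centered summand of $P$ is zero. Summing one annulus over types and strand matchings thus gives $\theta\mathbf 1_{\mathcal E_1}+(1-\theta)\mathbf 1_{\mathcal E_0}$. There are two annuli, so (B.4) yields
$$\mathbb E\Xi^2=\frac2{D^2}\big(\theta^2|\mathcal E_1|+(1-\theta^2)|\mathcal E_0|\big)+O(d^{-1/7}).$$

Counting by the length $h$ of the deleted prefix gives
$$|\mathcal E_0|=2\sum_{h=0}^{\ell-1}n^{2h}\,n^{2(\ell-h)}(1-1/n)=2N^2\ell(1-1/n).$$
For $\mathcal E_1$, a prefix and suffix of total length $h$ can be chosen in $(h+1)n^h$ ways. The number of ordered pairs of words of length $u$ that differ in both their first and their last letters is $n^{2u}(1-1/n)^2$ for $u\ge2$, and $n^2(1-1/n)$ for $u=1$. Therefore
$$|\mathcal E_1|=2N^2\Big[(1-1/n)\ell^2+(1-1/n)^2\sum_{h=1}^{\ell-1}h^2\Big].$$
Substituting these two counts gives the stated variance. ∎
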